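# On the scaling limits of superposed heterogeneous traffic: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** López-Oliveros and Resnick (2011) found the finite-dimensional limits, at large time scales, of the cumulative load of finitely many independent $M/G/\infty$ streams whose session durations have regularly varying tails with indices in $(1,2)$. The traffic mix may vary with the time scale, provided the streams with the smallest index keep a share bounded away from zero. The transmission rates have either finite variance or a regularly varying tail with index strictly between that smallest index and 2. Under fast, moderate or slow growth of the arrival intensity, four limit processes occur. We give a short proof of the whole theorem. In every case the log characteristic function is the integral of the same kernel against a product measure. After weighting, the kernel is bounded and continuous and the factors converge weakly. The proof uses Karamata's theorem, but no Potter bounds, no truncation and no limit theorem for a single stream.

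## 1. Introduction

Traffic on a data link is commonly described in terms of sessions, each with a starting time, a duration and a transmission rate. When durations are heavy tailed, the fluctuations of the load over a long window depend on how many sessions last as long as the window. Mikosch et al. (2002) showed that many such sessions lead to fractional Brownian motion, and few lead to stable Lévy motion. Kaj and Taqqu (2008) allowed random rates and treated the boundary regime, which brings in two further limits, the stable and Poisson Telecom processes. See Lifshits (2014) for a textbook account and Leipus et al. (2021) for more general inputs.

López-Oliveros and Resnick (2011, Theorem 3.1) obtained all four limits for a superposition of streams with different duration tails. The new difficulty is that the duration law of the superposition is a mixture that changes with the time scale and need not converge. Theirs is the only earlier proof known to us, and it rests on six lemmas and a proposition. For three of the limits it integrates by parts in the duration and constructs two majorants per limit, using Potter bounds for the changing mixture. For the fourth it cuts the domain into three regions and takes an iterated limit.

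In this note we

- write the log characteristic function in all regimes in terms of one kernel that does not depend on the time scale;
- deduce the four limits from the fact that products of weakly convergent measures converge weakly;
- treat, with the same kernel, rates whose tail index is smaller than every duration index.

Two observations remove most of the work. First, the Gaussian and Lévy limits are boundary values of the kernel, reached when the rescaled rate, respectively the ratio of duration scale to time scale, is zero. They need no asymptotic expansions of their own. Second, convex combinations of finitely many measures with a common weak limit have that limit, however the coefficients oscillate. So the mixture needs no uniform Potter bound.

Several ingredients are borrowed. The approach through compensated Poisson integrals is that of Kaj and Taqqu (2008). For one fixed distribution, our Lemma 5.2(i) is a restatement of Kaj et al. (2007, Lemma 2), who also use local averages of the test function in the slow regime. Bounds by a minimum of two powers appear there, in Biermé et al. (2010) and in Breton and Dombry (2009). The last paper is the closest in method. It treats one stream, whose duration density is asymptotic to a power and whose rates lie in a normal domain of attraction, and it integrates out the rate first. Encoding a Gaussian limit as an atom at zero of a weighted Lévy measure is the classical device of canonical measures (Feller, 1971, Chapter XVII). What we add is the joint treatment of duration, rate and scale ratio, and its combination with convexity.

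Section 2 describes the model. Section 3 states and proves the theorem, and Section 4 treats heavier rates. The two lemmas used are proved in Section 5.

### 1.1. Notation

Limits are taken as $T\to\infty$ unless stated otherwise.

| Symbol | Meaning |
|---|---|
| $\bar F$ | The tail $1-F$. |
| $F(b\,dx)$ | The law of $X/b$ when $X$ has law $F$. |
| $RV_{-\gamma}$ | The functions regularly varying at infinity with index $-\gamma$. |
| $\nu_\gamma$ | The measure on $(0,\infty)$ with $\nu_\gamma(x,\infty)=x^{-\gamma}$. |
| $w\mu$ | The measure with density $w$ with respect to $\mu$. |
| $\Rightarrow$ | Weak convergence of finite measures. |
| $\xrightarrow{fidi}$ | Convergence of all finite-dimensional laws. |
| $\mathrm{PRM}(\eta)$, $\tilde\xi$ | A Poisson random measure $\xi$ with mean $\eta$, and $\xi-\eta$. |
| $\Psi(x)$ | $e^{ix}-1-ix$. |
| $B_H$ | Fractional Brownian motion with Hurst index $H$ and $\operatorname{Var}B_H(1)=1$. |

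## 2. The model and standing assumptions

There are $p$ streams and a time scale $T$. Arrival processes, durations and rates are all independent.

- Sessions of stream $j$ start at the points of a Poisson process on $\mathbb R$ with intensity $\lambda_j=\lambda_j(T)>0$. The total intensity $\lambda=\sum_j\lambda_j$ satisfies $\lambda T\to\infty$.
- Durations in stream $j$ are positive with a fixed law $F_j$, where $\bar F_j\in RV_{-\alpha_j}$ and $1<\alpha_j<2$.
- Rates are copies of a positive variable $R$ with a fixed law $F_R$. Either $ER^2<\infty$, or $\bar F_R\in RV_{-\alpha_R}$ with $1<\alpha_R<2$.

Put $\alpha_D=\min_j\alpha_j$ and $F_D=\sum_j(\lambda_j/\lambda)F_j$, and define the quantiles

$$
b_D(y)=\inf\{x:y\bar F_D(x)\le1\},\qquad b_R(y)=\inf\{x:y\bar F_R(x)\le1\}.
$$

Both $F_D$ and $b_D$ depend on $T$. The starting times, durations and rates $(s,u,r)$ of all sessions form $N=\mathrm{PRM}(\lambda\,ds\,F_D(du)F_R(dr))$. The cumulative load in $[0,t]$ is

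$$
A(t)=\int rL_t(s,u)\,N(ds,du,dr),\qquad L_t(s,u)=\int_0^u1_{[0,t]}(s+y)\,dy .
$$

Its mean is finite because $\int L_t(s,u)\,ds=tu$. For a normalization $a=a(T)$, let

$$
A_{cs}(t)=\frac{A(Tt)-EA(Tt)}{a}.
$$

We distinguish three scenarios.

- **Scenario $\mathcal F$ (fast):** $\lambda T\bar F_D(T)\to\infty$.
- **Scenario $\mathcal M$ (moderate):** $\lambda T\bar F_D(T)\to c^{\alpha_D-1}$ for some $c\in(0,\infty)$.
- **Scenario $\mathcal S$ (slow):** $\lambda T\bar F_D(T)\to0$.

López-Oliveros and Resnick define the scenarios stream by stream. Their conditions imply these, since $\lambda T\bar F_D(T)=\sum_j\lambda_jT\bar F_j(T)$.

Recall that if $\xi=\mathrm{PRM}(\eta)$ and $\int(|g|\wedge g^2)\,d\eta<\infty$, then $\int g\,d\tilde\xi$ exists and

$$
E\exp\Big\{i\int g\,d\tilde\xi\Big\}=\exp\int\Psi(g)\,d\eta \tag{2.1}
$$

(see Kaj et al., 2007, Section 2.3). The non-Gaussian limits are

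$$
\begin{aligned}
Y(t)&=\int rL_t(s,u)\,d\tilde\xi, &\xi&=\mathrm{PRM}(ds\,\nu_{\alpha_D}(du)\,F_R(dr)),\\
Z(t)&=\int rL_t(s,u)\,d\tilde\xi, &\xi&=\mathrm{PRM}(ds\,\nu_{\alpha_D}(du)\,\nu_{\alpha_R}(dr)),\\
\Lambda_\gamma(t)&=\int u1_{[0,t]}(s)\,d\tilde\xi, &\xi&=\mathrm{PRM}(ds\,\nu_\gamma(du)),\quad 1<\gamma<2.
\end{aligned}
$$

The process $\Lambda_\gamma$ is the centered, totally right-skewed $\gamma$-stable Lévy motion with Lévy measure $\nu_\gamma$. Lemma 5.1(i) shows that $Y$ and $Z$ exist in the cases where they appear below. We will identify limits using two homogeneity properties, valid for $x>0$:

$$
\text{the image of }\nu_\gamma\text{ under }u\mapsto xu\text{ is }x^\gamma\nu_\gamma,\qquad xL_{t/x}(s,u)=L_t(xs,xu). \tag{2.2}
$$

With (2.1), these also show that $Z$ is $\alpha_R$-stable and self-similar with index $(\alpha_R+1-\alpha_D)/\alpha_R$.

## 3. Limits of the cumulative load of the superposed streams

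**Theorem 3.1** (López-Oliveros and Resnick, 2011). *In the model of Section 2, suppose that*

$$
\liminf_{T\to\infty}\ \max_{j:\,\alpha_j=\alpha_D}\lambda_j/\lambda>0, \tag{3.1}
$$

*and that either $ER^2<\infty$, or $\bar F_R\in RV_{-\alpha_R}$ with $\alpha_D<\alpha_R<2$.*

*(a)(i) Under Scenario $\mathcal F$ with $ER^2<\infty$, let $a=[\lambda T^3\bar F_D(T)]^{1/2}$. Then $A_{cs}\xrightarrow{fidi}(ER^2)^{1/2}\sigma B_H$, where*

$$
H=\frac{3-\alpha_D}{2},\qquad \sigma^2=\frac{2}{(\alpha_D-1)(2-\alpha_D)(3-\alpha_D)}.
$$

*(a)(ii) Under Scenario $\mathcal F$ with $\bar F_R\in RV_{-\alpha_R}$, let $a=Tb_R(\lambda T\bar F_D(T))$. Then $A_{cs}\xrightarrow{fidi}Z$.*

*(b) Under Scenario $\mathcal M$, let $a=T$. Then $A_{cs}\xrightarrow{fidi}cY(\cdot/c)$.*

*(c) Under Scenario $\mathcal S$, let $a=b_D(\lambda T)$. Then $A_{cs}\xrightarrow{fidi}(ER^{\alpha_D})^{1/\alpha_D}\Lambda_{\alpha_D}$.*

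The proportions $\lambda_j/\lambda$ need not converge, and some streams may have $\alpha_j\ge\alpha_R$. The constant $\sigma^2$ is that of equation (5.10) in the arXiv version of the original paper; Theorem 2.1 there omits the square.

Fix times $t_1,\dots,t_m\ge0$ and reals $z_1,\dots,z_m$. Call $\log E\exp\{i\sum_kz_kX(t_k)\}$ the *exponent* of a process $X$. By Lévy's continuity theorem, it suffices to show that the exponent $\Phi_T$ of $A_{cs}$ converges to that of the stated limit.

Put $f=\sum_kz_k1_{[0,t_k]}$, and for $\varepsilon\ge0$ and $u,r>0$ define

$$
\ell_\varepsilon(s,u)=\int_0^uf(s+\varepsilon y)\,dy,\qquad K(\varepsilon,u,r)=\int_{\mathbb R}\Psi\big(r\ell_\varepsilon(s,u)\big)\,ds. \tag{3.2}
$$

In particular, $\ell_1=\sum_kz_kL_{t_k}$ and $\ell_0(s,u)=uf(s)$.

Factor the normalization as $a=bh$, where $b$ is a scale for durations and $h$ a scale for rates. A session $(Ts,bu,hr)$ contributes $r\ell_{b/T}(s,u)$ to $\sum_kz_kA(Tt_k)/a$. Hence (2.1) gives

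$$
\Phi_T=\iint K(b/T,u,r)\,\mu_T(du)\,\rho_T(dr), \tag{3.3}
$$

where

$$
\mu_T(du)=\frac{F_D(b\,du)}{\bar F_D(b)},\qquad \rho_T(dr)=nF_R(h\,dr),\qquad n=\lambda T\bar F_D(b).
$$

Every passage to the limit in (3.3) will use the following standard fact.

> **Product rule.** If finitely many families of finite measures on separable metric spaces converge weakly to nonzero limits, then their products converge weakly to the product of the limits.

This is Theorem 2.8 of Billingsley (1999), after dividing by the total masses.

*Proof of Theorem 3.1.* Choose $q\in(\alpha_D,2)$ so close to $\alpha_D$ that $R$, and every $F_j$ with $\alpha_j>\alpha_D$, has a finite $q$th moment. Put

$$
w(u)=u\wedge u^q,\qquad v(r)=r^q\wedge r^2 .
$$

By Lemma 5.1, $K$ is jointly continuous for $0\le\varepsilon\le1$, and

$$
|K(\varepsilon,u,r)|\le Cw(u)(r+r^q),\qquad |K(1,u,r)|\le Cw(u)v(r). \tag{3.4}
$$

By (3.1), Lemma 5.2 applies to $F_D$ with exponents $1<\alpha_D<q$. Thus

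$$
w\mu_T\Rightarrow w\nu_{\alpha_D}\quad\text{on }(0,\infty),\quad\text{whenever }b\to\infty. \tag{3.5}
$$

We begin with (b) and (c). In both, take $b=a$ and $h=1$, so that $\rho_T=nF_R$. Then $\Phi_T/n$ is the integral of the bounded continuous function $K(\varepsilon,u,r)/[w(u)(r+r^q)]$ against

$$
\delta_{b/T}\otimes w\mu_T\otimes(r+r^q)F_R .
$$

So if $b\to\infty$, $b/T\to\varepsilon_0$ within $[0,1]$, and $n\to n_0<\infty$, the product rule gives

$$
\Phi_T\to n_0\iint K(\varepsilon_0,u,r)\,\nu_{\alpha_D}(du)\,F_R(dr). \tag{3.6}
$$

*Part (b).* Here $b=T$, so (3.6) holds with $\varepsilon_0=1$ and $n_0=c^{\alpha_D-1}$. By (2.2), $cL_{t/c}(s,u)=L_t(cs,cu)$, and the image of $ds\,\nu_{\alpha_D}(du)$ under $(s,u)\mapsto(cs,cu)$ is $c^{\alpha_D-1}ds\,\nu_{\alpha_D}(du)$. The limit is therefore the exponent of $cY(\cdot/c)$.

*Part (c).* Here $b=b_D(\lambda T)$, and Lemma 5.2(ii) gives $b\to\infty$ and $n\to1$. Under Scenario $\mathcal S$,

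$$
\mu_T(T/b,\infty)=\lambda T\bar F_D(T)/n\to0,
$$

whereas $\mu_T(x,\infty)\to x^{-\alpha_D}>0$ for every fixed $x$, by Lemma 5.2(i). This forces $T/b\to\infty$, so (3.6) holds with $\varepsilon_0=0$ and $n_0=1$. By (2.2) the limit is

$$
\iiint\Psi(urf(s))\,ds\,\nu_{\alpha_D}(du)F_R(dr)=ER^{\alpha_D}\iint\Psi(uf(s))\,ds\,\nu_{\alpha_D}(du),
$$

which is the exponent of $(ER^{\alpha_D})^{1/\alpha_D}\Lambda_{\alpha_D}$.

*Part (a).* Take $b=T$ and $h=a/T$, so that $n=\lambda T\bar F_D(T)\to\infty$. Then

$$
\Phi_T=\int Q\,d(w\mu_T\otimes v\rho_T),\qquad Q(u,r)=\frac{K(1,u,r)}{w(u)v(r)}.
$$

By (3.4) and Lemma 5.1(ii), $Q$ extends to a bounded continuous function on $(0,\infty)\times[0,\infty)$, with

$$
w(u)Q(u,0)=-\tfrac12\int\ell_1(s,u)^2\,ds.
$$

In view of (3.5) and the product rule, it remains to find the weak limit of $v\rho_T$.

In case (ii), $h=b_R(n)$. Apply Lemma 5.2 to the single law $F_R$, with exponents $q<\alpha_R<2$. It gives $h\to\infty$, $n\bar F_R(h)\to1$, and hence $v\rho_T\Rightarrow v\nu_{\alpha_R}$. Therefore

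$$
\Phi_T\to\iint K(1,u,r)\,\nu_{\alpha_D}(du)\,\nu_{\alpha_R}(dr),
$$

which is the exponent of $Z$.

In case (i), $h=\sqrt n$. For bounded continuous $g$ on $[0,\infty)$, dominated convergence gives

$$
\int gv\,d\rho_T=E\Big[R^2\big(1\wedge(h/R)^{2-q}\big)g(R/h)\Big]\to ER^2\,g(0).
$$

Thus $v\rho_T\Rightarrow ER^2\,\delta_0$, and

$$
\Phi_T\to-\tfrac12ER^2\iint\ell_1(s,u)^2\,ds\,\nu_{\alpha_D}(du).
$$

To evaluate the integral, note that $\ell_1(s,u)=\int_s^{s+u}f$, and that the set of $s$ for which $[s,s+u]$ contains both $y$ and $y'$ has length $(u-|y-y'|)_+$. Also $\int(u-x)_+\,\nu_{\alpha_D}(du)=x^{1-\alpha_D}/(\alpha_D-1)$. By Fubini's theorem the integral equals

$$
\iint f(y)f(y')\frac{|y-y'|^{1-\alpha_D}}{\alpha_D-1}\,dy\,dy'
=\frac{\sigma^2}{2}\sum_{k,l}z_kz_l\big(t_k^{2H}+t_l^{2H}-|t_k-t_l|^{2H}\big).
$$

So the limit of $\Phi_T$ is the exponent of $(ER^2)^{1/2}\sigma B_H$. $\square$

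## 4. The remaining case $\alpha_R<\alpha_D$

When rates have the heavier tail, durations and rates exchange roles in the proof of part (c). This gives the approximation treated in Section 4 of López-Oliveros and Resnick (2011). Neither (3.1) nor a growth scenario is needed.

**Theorem 4.1.** *In the model of Section 2, suppose that $\bar F_R\in RV_{-\alpha_R}$ with $1<\alpha_R<\alpha_D$, and let $a=b_R(\lambda T)$. Put $M_T=\int u^{\alpha_R}F_D(du)$, and let $\Phi^*$ be the exponent of $\Lambda_{\alpha_R}$. Then*

$$
\Phi_T-M_T\Phi^*\to0 .
$$

*In particular, if $M_T\to M$, as happens when all the $\lambda_j/\lambda$ converge, then $A_{cs}\xrightarrow{fidi}M^{1/\alpha_R}\Lambda_{\alpha_R}$.*

*Proof.* With $b=1$ and $h=a$, formula (3.3) reads

$$
\Phi_T=\sum_j\frac{\lambda_j}{\lambda}\iint K(1/T,u,r)\,F_j(du)\,\lambda TF_R(a\,dr).
$$

Choose $q\in(\alpha_R,\alpha_D)$, so that each $(u+u^q)F_j$ is a finite measure. By Lemma 5.1, $K/[(u+u^q)(r\wedge r^q)]$ is bounded and continuous. By Lemma 5.2,

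$$
(r\wedge r^q)\,\lambda TF_R(a\,dr)\Rightarrow(r\wedge r^q)\,\nu_{\alpha_R}(dr).
$$

By the product rule and (2.2), the $j$th double integral tends to

$$
\iint K(0,u,r)\,F_j(du)\,\nu_{\alpha_R}(dr)=\Phi^*\int u^{\alpha_R}F_j(du).
$$

Averaging over $j$ with weights $\lambda_j/\lambda$ finishes the proof. $\square$

As in the original paper, nothing is claimed when $\alpha_R=\alpha_D\in(1,2)$.

## 5. Technical proofs

The first lemma concerns the kernel (3.2) and involves no probability.

**Lemma 5.1.** *Let $1<q<2$.*

*(i) There is a constant $C$, depending only on $f$, such that for $0\le\varepsilon\le1$ and $u,r>0$,*

$$
|K(\varepsilon,u,r)|\le C\big(ur\wedge(ur)^q\big),\qquad |K(1,u,r)|\le C(u\wedge u^q)(r^q\wedge r^2).
$$

*Both bounds remain true if $\Psi(x)$ is replaced by $|x|\wedge x^2$ in the definition of $K$.*

*(ii) The function $K(\varepsilon,u,r)/r^2$ extends continuously to $[0,1]\times(0,\infty)\times[0,\infty)$. Its value at $r=0$ is $-\frac12\int\ell_\varepsilon(s,u)^2\,ds$.*

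We used the first bound through the fact that $ur\wedge(ur)^q$ is at most $(u\wedge u^q)(r+r^q)$, and symmetrically at most $(u+u^q)(r\wedge r^q)$.

*Proof.* (i) For $1\le\kappa\le2$ we have $|\Psi(x)|\le2(|x|\wedge x^2)\le2|x|^\kappa$. By Fubini's theorem, $\int|\ell_\varepsilon(s,u)|\,ds\le u\|f\|_1$. So, for either integrand,

$$
|K(\varepsilon,u,r)|\le2\|f\|_1\,r^\kappa u\,\sup_s|\ell_\varepsilon(s,u)|^{\kappa-1}.
$$

For the first bound, use $|\ell_\varepsilon|\le u\|f\|_\infty$ with $\kappa=1$ and $\kappa=q$. When $\varepsilon=1$ we also have $|\ell_1|\le\|f\|_1$. For $\kappa\ge q$ the right side is then at most

$$
Cr^\kappa u(1\wedge u)^{\kappa-1}\le Cr^\kappa(u\wedge u^q).
$$

Taking $\kappa=q$ and $\kappa=2$ gives the second bound.

(ii) Write $\Psi(x)=x^2\psi(x)$, where $\psi$ is bounded and continuous and $\psi(0)=-\frac12$. Then

$$
K(\varepsilon,u,r)/r^2=\int\ell_\varepsilon(s,u)^2\,\psi\big(r\ell_\varepsilon(s,u)\big)\,ds .
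$$

Now $\ell_\varepsilon(s,u)$ is $u$ times the average of $f$ over $[s,s+\varepsilon u]$. It is therefore continuous in $(\varepsilon,u)$, including at $\varepsilon=0$, unless $s$ is one of the finitely many jumps of $f$. For $u\le u_0$, the integrand is uniformly bounded and vanishes outside $-u_0\le s\le\max_kt_k$. Bounded convergence gives the claim. $\square$

The second lemma contains all the regular variation we need. We use Karamata's theorem in the following form (Bingham et al., 1987, Propositions 1.5.8 and 1.5.10). If a distribution tail $\bar G$ lies in $RV_{-\gamma}$ and $0<\beta<\gamma<\beta'$, then as $b\to\infty$,

$$
\int_0^bx^{\beta'-1}\bar G(x)\,dx\sim\frac{b^{\beta'}\bar G(b)}{\beta'-\gamma},\qquad
\int_b^\infty x^{\beta-1}\bar G(x)\,dx\sim\frac{b^{\beta}\bar G(b)}{\gamma-\beta}. \tag{5.1}
$$

We also use that $b^{\beta'}\bar G(b)\to\infty$ (ibid., Proposition 1.3.6).

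**Lemma 5.2.** *Let $0<\beta<\gamma<\beta'$ and $w(x)=x^\beta\wedge x^{\beta'}$. Let $G=\sum_j\pi_jG_j$ be a mixture of finitely many fixed laws on $(0,\infty)$, with weights $\pi_j$ depending on $T$. Suppose each $G_j$ is either* heavy, *meaning $\bar G_j\in RV_{-\gamma}$, or* light, *meaning $\int x^{\beta'}G_j(dx)<\infty$. Suppose also that the heavy components have total weight at least $d>0$ for all large $T$.*

*(i) If $b=b(T)\to\infty$ and $\mu_T(dx)=G(b\,dx)/\bar G(b)$, then $w\mu_T\Rightarrow w\nu_\gamma$ on $(0,\infty)$. In particular, $\mu_T(x,\infty)\to x^{-\gamma}$ for every $x>0$.*

*(ii) If $y=y(T)\to\infty$ and $b=\inf\{x:y\bar G(x)\le1\}$, then $b\to\infty$ and $y\bar G(b)\to1$.*

*Proof.* For large $T$ and all $x$,

$$
\bar G(x)\ge d\min_{j\text{ heavy}}\bar G_j(x)>0. \tag{5.2}
$$

(i) For heavy $j$, put $\mu_{T,j}(dx)=G_j(b\,dx)/\bar G_j(b)$. Regular variation says that $\mu_{T,j}(x,\infty)\to x^{-\gamma}$, so $w\mu_{T,j}\to w\nu_\gamma$ vaguely on $(0,\infty)$. By (5.1) the total masses converge too:

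$$
\int w\,d\mu_{T,j}=\int_0^\infty w'(x)\frac{\bar G_j(bx)}{\bar G_j(b)}\,dx\to\frac{\beta'}{\beta'-\gamma}+\frac{\beta}{\gamma-\beta}=\int w\,d\nu_\gamma .
$$

Hence $w\mu_{T,j}\Rightarrow w\nu_\gamma$.

Now decompose

$$
\mu_T=\sum_{j\text{ heavy}}\theta_j\,\mu_{T,j}+\mu_T^\circ,\qquad \theta_j=\frac{\pi_j\bar G_j(b)}{\bar G(b)}\in[0,1],
$$

where $\mu_T^\circ$ collects the light components. Since $w\ge1$ on $(1,\infty)$ and $w(x)\le x^{\beta'}$,

$$
0\le1-\sum_{j\text{ heavy}}\theta_j=\mu_T^\circ(1,\infty)\le\int w\,d\mu_T^\circ\le\frac{1}{b^{\beta'}\bar G(b)}\sum_{j\text{ light}}\int x^{\beta'}G_j(dx).
$$

The right side tends to zero by (5.2). So the mass of $w\mu_T^\circ$ tends to 0, the sum of the $\theta_j$ tends to 1, and the finitely many $w\mu_{T,j}$ share the limit $w\nu_\gamma$. Therefore $w\mu_T\Rightarrow w\nu_\gamma$. For the tails, integrate $1_{(x,\infty)}/w$, which is bounded and $\nu_\gamma$-almost everywhere continuous.

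(ii) By (5.2), $y\bar G(x)\to\infty$ for each fixed $x$, so $b\to\infty$. For $0<x<1$, right continuity and the definition of $b$ give

$$
y\bar G(b)\le1<y\bar G(bx)=y\bar G(b)\,\mu_T(x,\infty).
$$

By (i), $\liminf y\bar G(b)\ge x^\gamma$. Let $x\uparrow1$. $\square$
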